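# Battling RL: The Price of Choosing the Best of Three or More Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study preference-based reinforcement learning (PbRL) in which an evaluator is shown $m$ independently generated trajectories and reports the best $k$ of them. Scores follow the $d$-dimensional non-Markovian linear model that Pacchiano, Saha and Lee introduced for pairs. In bandit models, larger subsets are known to be neutral or helpful. We show that with random trajectories they are harmful, and we determine by how much. Let $r=m-k+1$ and let $\kappa$ be the non-linearity constant of the link. With known transitions, the minimax regret is
$$\min\Big\{T,\ \sqrt{\kappa T}+\min\big(d^{2/r}T^{1-1/r},\ d\,\kappa^{\frac{r-2}{2r-2}}\sqrt T\big)\Big\}$$
up to factors polynomial in $m$, $\log\kappa$ and $\log T$. Unknown transitions add at most a $\sqrt T$ term whose coefficient, up to such factors, depends only on the size of the MDP. In discounted MDPs with rewards in $[-1,1]$ and discount factor close to one, the minimax regret is $\widetilde\Theta(d^{2/r}T^{1-1/r})$. There, pairs give $\sqrt T$, the best of three gives $T^{2/3}$, and the best of four gives $T^{3/4}$.

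## 1 Introduction

PbRL replaces a hand-built reward by an evaluator who compares trajectories. Pacchiano et al. (2021) formalized it with a score that is linear in an arbitrary embedding of the whole trajectory. For duels between two rollouts, they proved regret $\widetilde O(\kappa d\sqrt T)$ when the transitions are known. They proposed extending the theory from pairs to subsets and to infinite horizons.

One would expect the subset extension to be harmless, since picking the best of several candidates appears to say at least as much as picking the better of two. We show that this is false in RL.

Suppose that the important decisions arise only in unlucky episodes, which have probability $p$ and a low score whatever the agent does. An evaluator who picks one of $m$ rollouts says almost nothing about these decisions unless all $m$ are unlucky. After $T$ rounds their value is known to accuracy about $d/\sqrt{p^mT}$, and the loss per round is $p$ times this. The dependence on $p$ cancels for $m=2$ and for no larger $m$. We turn this observation into a lower bound and prove a matching upper bound for every MDP.

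**Problem Setup (informal).** In each of $T$ rounds the learner runs $m$ policies independently. It sees the trajectories and the first $k$ places of a Plackett–Luce ranking of them. Regret is measured in expected score against the best history-dependent policy. With $r=m-k+1$, define
$$\Psi_r:=\min\Big\{d^{2/r}T^{1-1/r},\ \ d\,\kappa^{\frac{r-2}{2(r-1)}}\sqrt T\Big\}.$$

We make four contributions.

1. We prove an $\Omega(\Psi_r/k^{3/2})$ lower bound with a known model and Markovian rewards. On the same instances, duels achieve $O(d\sqrt{T\log T})$. A third option can therefore cost a factor exponential in the score range (Sec. 3).
2. We give an algorithm with regret $\widetilde O(\Psi_r+\sqrt{\kappa T})$ and no burn-in term, and we show that both terms are necessary (Secs. 3 and 4).
3. We extend the algorithm to unknown transitions (Sec. 5).
4. For discounted MDPs we show that the optimal exponent of $T$ is $1-1/r$ (Sec. 6). Among top-$k$ formats, only a complete ranking preserves $\sqrt T$ regret.

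**Related Work.** Subsetwise feedback has mostly been studied in models where the learner chooses the compared items exactly. In the battling bandits of Saha and Gopalan (2019), from which we take our name, winner feedback has the same optimal sample complexity as duels, and top-$k$ feedback improves on it. Saha (2021) obtains $\sqrt T$ regret for linear utilities with subsetwise feedback. Zhu et al. (2023) analyze complete rankings in PbRL, and Wang et al. (2023) and Lee et al. (2025) show that longer rankings help.

The closest mechanism to ours appears in Alovisetti et al. (2026). They show that recovering a full ranking from winners alone becomes hard as the smallest winning probability vanishes. In bandit regret minimization, rarely winning items can be discarded. In RL they cannot, because the optimal policy itself produces them.

For pairs, Di et al. (2025), Chen et al. (2025) and Ben Yahmed et al. (2026) remove $\kappa$ from the leading term in bandit models by comparing items of similar score. We use this idea as well. In stochastic MDPs, the bounds of Pacchiano et al. (2021), Wu and Sun (2023) and Schlaginhaufen et al. (2025) multiply a power of $\kappa$ by a power of $d$. Liu et al. (2026) prove an exponential lower bound for a different model, with binary labels on single segments.

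Several of our tools are standard. We use Assouad's hypercube argument and phased elimination (see Lattimore and Szepesvári, 2020) and the online Newton step (Hazan et al., 2007). Our confidence bound is in the style of Faury et al. (2020) and Zhang and Sugiyama (2023). The model-learning step follows Kaufmann et al. (2021). We prove the versions that we need.

## 2 Problem Setup

**Notation.** We write $\|\mathbf v\|_{\mathbf V}^2=\mathbf v^\top\mathbf V\mathbf v$, $\sigma$ for the sigmoid, and $\mathrm{TV}$ for total variation distance. The letter $C$ denotes an absolute constant that may change between occurrences. Throughout, $d\ge2$ and $T\ge d^2$.

**RL Model.** The MDP has finite state and action sets $\mathcal S,\mathcal A$, horizon $H$, kernel $\mathbb P$ and a known initial distribution. A trajectory is $\tau=(x_1,a_1,\dots,x_H,a_H)$. Let $\Pi$ be the finite set of deterministic history-dependent policies, and let $\mathbb P^\pi$ be the law of $\tau$ under $\pi$. The learner may randomize its choice of policies.

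**Trajectory embedding.** A known map $\phi$ sends trajectories to $\mathbb R^d$. The score is $s(\tau)=\langle\phi(\tau),\mathbf w^*\rangle$ for an unknown $\mathbf w^*$. Put $s(\pi)=\mathbb E_\pi s(\tau)$, and let $\pi^*$ maximize it. The embedding is *decomposed* if $\phi(\tau)=\sum_h\phi(x_h,a_h)$, in which case rewards are Markovian.

**Assumption 1.** $\|\mathbf w^*\|\le1$ and $\|\phi(\tau)\|\le L$ for a known $L\ge1$.

After rescaling, these are the bounds $\|\mathbf w^*\|\le W$ and $\|\phi\|\le B$ of Pacchiano et al., with $L=BW$.

**Definition 1.** $\kappa:=e^{2L}$.

Within a factor of two, this is the supremum of $1/\sigma'$ over possible score differences. Pacchiano et al. write the supremum over vectors of norm $B$. We use norm $2B$, which a difference of two features can attain.

**Preference modeling.** Fix $1\le k<m$ and put $r=m-k+1$. In round $t$ the learner places policies $\pi_t^1,\dots,\pi_t^m$ in $m$ slots and observes independent rollouts $\tau^1,\dots,\tau^m$. The evaluator then makes $k$ successive selections without replacement. Each picks a remaining slot $i$ with probability proportional to $e^{s(\tau^i)}$. Equivalently, the evaluator adds independent Gumbel noise to the scores and reports the top $k$ in order. Dueling RL is the case $m=2$.

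**Objective.** The regret is
$$R_T=\sum_{t=1}^T\Big(s(\pi^*)-\frac1m\sum_{i=1}^m s(\pi_t^i)\Big).$$
Minimax statements range over all finite MDPs and embeddings with the given $d$ and $L$.

**Remark 1.** All $m$ rollouts are shown to the evaluator, as in an interface with a fixed number of candidates. A learner allowed to withhold rollouts could return to pairs.

**Claim 1.** The feedback determines an index $o\in\{1,\dots,r\}$ whose probability of equaling $i$, given the rollouts, is proportional to $e^{s(\tau^i)}$.

Indeed, only $k-1$ slots lie outside $\{1,\dots,r\}$, so one of the first $r$ is reported. The earliest one reported has the largest perturbed score among those $r$.

## 3 Lower Bounds for Subsetwise Feedback

**Theorem 1.** *For every learner, even one that knows the model, the following hold.*

*(a) There is an instance with a decomposed embedding, $2d-1$ states, two actions and $H=d$ on which*
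$$\mathbb E R_T\ge\frac{\Psi_r}{80\,k^{3/2}}.$$

*(b) There is an instance on which $\mathbb E R_T\ge\min\{T,\sqrt{\kappa T}\}/(192\,kL)$.*

Part (a) uses the following *two-track family*. Let $D=d-1$ and $p,\Delta\in(0,\frac12]$. From the initial state, the MDP enters a bad track with probability $p$ and a good track otherwise, whatever the action. Each track is a chain of $D$ states with actions $\pm1$. Put $\alpha=\sqrt{\Delta/L}$ and $\bar\alpha=\sqrt{1-\alpha^2}$. For an action sequence $\mathbf a$ and an unknown $\theta$, both in $\{\pm1\}^D$, set
$$\phi(\text{good},\mathbf a)=L(\bar\alpha,\mathbf 0),\qquad \phi(\text{bad},\mathbf a)=L\Big(-\bar\alpha,\frac{\alpha\mathbf a}{\sqrt D}\Big),\qquad \mathbf w_\theta=\Big(\bar\alpha,\frac{\alpha\theta}{\sqrt D}\Big).$$
These features are sums over steps and satisfy Assumption 1. A good rollout scores $L-\Delta$. A bad one scores $-(L-\Delta)+\frac\Delta D\langle\mathbf a,\theta\rangle$.

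The next lemma reduces the lower bound to counting how often a relevant rollout is reported.

**Lemma 1.** *Consider instances indexed by $\theta\in\{\pm1\}^D$ that share the MDP and the embedding. Suppose that:*

- *Under every policy a rollout is marked with probability $p$. A marked rollout carries a vector $\mathbf a\in\{\pm1\}^D$ chosen freely by the policy.*
- *The score is $s_0(\tau)+\mathbb 1\{\tau\text{ marked}\}\frac\Delta D\langle\mathbf a,\theta\rangle$, where $\Delta\le\frac12$, $s_0$ does not depend on $\theta$, and $\mathbb E_\pi s_0$ does not depend on $\pi$.*
- *For every $\theta$ and every choice of $m$ policies, the expected number of marked rollouts reported is at most $\mu$.*

*If $\Delta^2\mu T\le d^2/32$, then any policy chosen after at most $T$ rounds has expected suboptimality at least $p\Delta/2$ for uniformly random $\theta$.*

Since the lemma concerns any single policy, the bound also applies to pure exploration and to regret that counts only the best policy's value after it has been named by the learner.

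The difficulty of this family comes from the feedback format alone.

**Proposition 1.** *For $m=2$ and all $L,p,\Delta$, there is a learner with $\mathbb ER_T\le5d\sqrt{T\log T}$ on every member of the two-track family.*

For example, let $T\ge d^2\kappa^{3/2}$. On the same instances, the best of three costs $\Omega(e^{L/2}d\sqrt T)$, while duels cost $O(d\sqrt{T\log T})$. The proofs are in Appendix A.

## 4 Subsetwise Learning with Known Model

We now show that Theorem 1 is tight. The algorithm groups trajectories into $O(L)$ windows of similar estimated score. It learns the $d$-dimensional structure inside a frequently visited window from rounds in which $r$ rollouts land there together. This leaves one unknown offset per window, which it estimates separately. Rarely visited windows need less accuracy and are compared directly with typical rollouts. Balancing these two treatments gives the exponent of $\kappa$ in $\Psi_r$.

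### 4.1 Online Newton Estimation

Start with $\mathbf w=0$ and $\mathbf V=5L^2\mathbf I$. Given the features $\phi_1,\dots,\phi_r$ of the first $r$ rollouts and the index $o$ of Claim 1, let
$$q_i=\frac{e^{\langle\phi_i,\mathbf w\rangle}}{\sum_{j\le r}e^{\langle\phi_j,\mathbf w\rangle}},\qquad\bar\phi=\sum_iq_i\phi_i,\qquad\mathbf g=\bar\phi-\phi_o,\qquad\mathbf F=\sum_iq_i(\phi_i-\bar\phi)(\phi_i-\bar\phi)^\top.$$
An *update* replaces $(\mathbf w,\mathbf V)$ by
$$\mathbf V_+=\mathbf V+\mathbf g\mathbf g^\top+\mathbf F,\qquad\mathbf w_+=\arg\min_{\|\mathbf u\|\le1}\big\|\mathbf u-\mathbf w+25L\,\mathbf V_+^{-1}\mathbf g\big\|_{\mathbf V_+}.\tag{1}$$
The current estimated score, residual and uncertainty are
$$\hat s(\tau)=\langle\phi(\tau),\mathbf w\rangle,\qquad\xi=s-\hat s,\qquad\omega(\tau,\tau')=\min\big\{1,\ 20\sqrt{d\log T}\,\|\phi(\tau)-\phi(\tau')\|_{\mathbf V^{-1}}\big\}.$$

**Lemma 2.** *(a) With probability at least $1-1/T$, at all times and for all $\tau,\tau'$,*
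$$|\xi(\tau)-\xi(\tau')|\le4L\,\omega(\tau,\tau').$$
*(b) Surely, $\sum\min(q_1,q_2)\,\omega(\tau^1,\tau^2)^2\le1600\,d^2\log^2T$. The sum is over all updates, with each term evaluated just before its update.*

### 4.2 Algorithm and Analysis

Phase $\ell$ has an active set $\Pi_\ell$, an accuracy $\varepsilon=2^{-\ell}$ and a threshold
$$\lambda=\max\{\varepsilon,\ \kappa^{-1/(r-1)}\}.$$
It uses a model $\widehat{\mathbb P}$, with expectations $\widehat{\mathbb E}$. In this section $\widehat{\mathbb P}=\mathbb P$. For later use, our lemmas assume only
$$\mathrm{TV}(\mathbb P^\pi,\widehat{\mathbb P}^\pi)\le\eta:=\varepsilon/(4r)\quad\text{for all }\pi\in\Pi_\ell.\tag{2}$$

For each integer $j\in[-L,L+1)$ define the *window* $I_j=\{\tau:|\hat s(\tau)-j|\le1\}$. There are at most $4L$ windows, and $\tau$ lies in window $\lceil\hat s(\tau)\rceil$. Let $\pi_j\in\Pi_\ell$ maximize $\widehat{\mathbb P}^\pi(I_j)$, with maximum $p_j$. Let $b$ maximize $p_j$ over $j$, so that $p_b\ge1/(4L)$.

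Call $j$ *heavy* if $p_j>\lambda$ and *light* otherwise. For each $\pi\in\Pi_\ell$ and each $j$ we test whether
$$\widehat{\mathbb E}_{\tau\sim\pi,\,\tau'\sim\pi_j}\big[\mathbb 1\{\tau,\tau'\in I_j\}\,\omega(\tau,\tau')\big]\le\varepsilon p_j\qquad(j\text{ heavy}),\tag{3}$$
$$\widehat{\mathbb E}_{\tau\sim\pi,\,\tau'\sim\pi_b}\big[\mathbb 1\{\tau\in I_j\}\,\omega(\tau,\tau')\big]\le\varepsilon\qquad(j\text{ light}).\tag{4}$$
The *partner* of a test is the policy that generates $\tau'$.

When $p_j>0$, let $\nu_j$ be $\widehat{\mathbb P}^{\pi_j}$ conditioned on $I_j$, and put
$$\bar\omega_j(\tau)=\mathbb E_{\tau'\sim\nu_j}\,\omega(\tau,\tau'),\qquad G_j=\{\tau\in I_j:\bar\omega_j(\tau)\le2\varepsilon/p_j\}.$$

> **Algorithm 1: Window Elimination (Known Model)**
>
> Set $\Pi_1=\Pi$. Stop as soon as $T$ rounds have been played. For $\ell=1,\dots,\lceil\log_2T\rceil$:
>
> 1. **Local learning.** While some test $(\pi,j)$ fails, play $\pi$ in slot 1 and the partner in all other slots. Apply (1), then recompute the windows and tests.
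> 2. **Calibration.** Freeze $(\mathbf w,\mathbf V)$. For each heavy $j\ne b$, play $(\pi_j,\pi_b,\dots,\pi_b)$ for $n=\lceil3000\,r\kappa\varepsilon^{-2}\log T\rceil$ rounds. Compute the averages $\bar Y_1,\bar Y_2$ of
> $$Y_1=\mathbb 1\{\tau^1\in G_j,\tau^2\in G_b,o=1\}\,e^{j-\hat s(\tau^1)},\qquad Y_2=\mathbb 1\{\tau^1\in G_j,\tau^2\in G_b,o=2\}\,e^{b-\hat s(\tau^2)}.$$
> Set $\hat c_j=\log(\bar Y_1/\bar Y_2)-j+b$. Set $\hat c_j=0$ if an average vanishes, and for all other windows.
> 3. **Elimination.** Let $\tilde s(\pi)=\widehat{\mathbb E}_\pi[\hat s(\tau)+\hat c_{\lceil\hat s(\tau)\rceil}]$. Form $\Pi_{\ell+1}$ from the policies in $\Pi_\ell$ whose $\tilde s$ is within $180L^3\varepsilon$ of the largest.
>
> In any remaining rounds, play a surviving policy in all slots.

**Theorem 2.** *With a known model, Algorithm 1 satisfies*
$$\mathbb ER_T\le C\,rL^4\log^2T\,\big(\Psi_r+\sqrt{\kappa T}\big).$$

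**Remark 2.** Since $L=\frac12\log\kappa$ and $R_T\le2LT$, Theorems 1 and 2 give the minimax rate stated in the abstract. For large $T$, the coefficient of $d\sqrt T$ is $1$, $\kappa^{1/4}$, $\kappa^{1/3}$ and $\kappa^{3/8}$ for $r=2,3,4,5$. It tends to $\sqrt\kappa$ as $r$ grows. Thus a product of $d$ with a power of $\kappa$, as in the bound of Pacchiano et al., is necessary exactly when $r\ge3$.

### 4.3 Regret Analysis: Proof Sketch of Thm. 2

A failed test identifies a choice of policies that uses up a definite part of the budget in Lemma 2(b). This bounds the time spent in Step 1.

**Lemma 3.** *In each phase, the expected number of Step 1 rounds played while (2) holds is at most $Crd^2\log^2T/(\lambda^{r-2}\varepsilon^2)$.*

Once all tests pass, the residual is nearly constant on each window in an average sense. For heavy windows it is uniformly close to a constant on $G_j$. Uniformity matters because calibration counts events that may have probability about $1/\kappa$, and a few misplaced trajectories could swamp that count.

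**Lemma 4.** *With probability at least $1-5/T$, every completed phase that satisfies (2) has a number $c$ such that*
$$|s(\pi)-\tilde s(\pi)-c|\le90L^3\varepsilon\quad\text{for all }\pi\in\Pi_\ell.$$

Hence $\pi^*$ survives, and the policies played in a phase are $O(L^3\varepsilon)$-optimal. Summing over phases gives the theorem. Full proofs are in Appendix B.

## 5 Unknown Model: Algorithm and Analysis

**Algorithm description.** We begin each phase with a Step 0 that secures (2) using only active policies. Let $N(x,a)$ count the transitions from $(x,a)$ seen in slot 1 of all Step 0 rounds so far. Let $\widehat{\mathbb P}$ be their empirical kernel, chosen arbitrarily where $N=0$. Define
$$\iota=|\mathcal S|+H+\log(|\mathcal S||\mathcal A|HT^2),\qquad\zeta(x,a)=\min\Big\{1,\sqrt{\iota/N(x,a)}\Big\},\qquad\zeta(\tau)=\sum_{h<H}\zeta(x_h,a_h).$$

> **Algorithm 2: Window Elimination (Unknown Model)**
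>
> Run Algorithm 1 with the following step at the start of each phase.
>
> 0. **Model learning.** While some $\pi\in\Pi_\ell$ has $\widehat{\mathbb E}_\pi\zeta(\tau)>\eta$, play it in all slots and update $N$ and $\widehat{\mathbb P}$.

**Theorem 3.** *Let $M=\sqrt{H^3|\mathcal S||\mathcal A|(|\mathcal S|+H)}$. Algorithm 2 satisfies*
$$\mathbb ER_T\le C\,r^2L^4\log^2(|\mathcal S||\mathcal A|HT)\,\big(\Psi_r+\sqrt{\kappa T}+M\sqrt T\big).$$

The corresponding term in Theorem 2 of Pacchiano et al. has order $M\sqrt{dT}$. The proof is in Appendix C.

## 6 Discounted Model: Algorithm and Analysis

With a fixed horizon, the rate $T^{1-1/r}$ gives way to $\sqrt T$ once $T$ exceeds $d^2\kappa^{r/(r-1)}$. With discounting it persists for all $T$, even though rewards are bounded by one.

Let each rollout have an independent length $N\ge1$ with $\Pr(N\ge h)=\gamma^{h-1}$. Write $\tau_h$ for the prefix of length $h$. We replace Assumption 1 by the following.

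**Assumption 2.** $\|\mathbf w^*\|\le1$, $\phi(\tau_0)=0$, and $\|\phi(\tau_h)-\phi(\tau_{h-1})\|\le1$ for all $h\ge1$.

For a decomposed embedding, $s(\pi)$ is the usual discounted return of a reward in $[-1,1]$.

**Theorem 4.** *Suppose the model is known.*

*(a) For every $\gamma\in(0,1)$, there is a learner with*
$$\mathbb ER_T\le Cr(1-\gamma)^{-3}\log^5T\cdot d^{2/r}T^{1-1/r}.$$

*(b) If $1-\frac1{4r}\le\gamma<1$, then for every learner there is an instance with deterministic transitions and a decomposed embedding on which*
$$\mathbb ER_T\ge\frac{d^{2/r}T^{1-1/r}}{24k\sqrt r}.$$

For instance, at $\gamma=0.95$ the best of $2,3,4,5$ has regret exponent $\frac12,\frac23,\frac34,\frac45$, respectively.

The lower bound places one decision at the end of a costly corridor, where it is visible only if $r$ rollouts last long enough. The upper bound needs no calibration, because consecutive prefixes share a window and so link the offsets together. Both proofs are in Appendix D.

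## 7 Discussions and Future Scopes

We determined the cost of extending dueling RL to top-$k$ feedback on $m$ rollouts. The exponents depend only on the number $m-k$ of rollouts that go unreported. When rare poor outcomes matter, the order at the bottom of the list carries information that the winner does not supply.

Our algorithms search over $\Pi$ and are not computationally efficient. We have not optimized the polynomial factors in $m$, $L$ and $(1-\gamma)^{-1}$, and we do not claim that $M\sqrt T$ is tight. It is also open whether reporting both the best and the worst rollout restores the rate of duels.

# Supplementary for Battling RL

## A Appendix for Section 3

We use two elementary facts. First, if $q$ is a probability vector and $q_i'\propto q_ie^{u_i}$ with $|u_i|\le1$, then
$$\mathrm{KL}(q\|q')=\log\mathbb E_qe^u-\mathbb E_qu\le\mathbb E_q[e^u-1-u]\le\mathbb E_qu^2.\tag{5}$$
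Second, if two laws have KL divergence at most $\frac12$, Pinsker's inequality gives, for any statistic $z\in[0,1]$,
$$\mathbb E_1[z]+\mathbb E_2[1-z]\ge\tfrac12.\tag{6}$$

### A.1 Proof of Lemma 1

Flipping $\theta_i$ changes marked scores by $\pm2\Delta/D\in[-1,1]$. It changes neither the other scores nor the law of the rollouts given the policies. Apply the chain rule and (5) to each selection. The divergence between the laws of the two histories is at most $(2\Delta/D)^2\mu T$. This is at most $\frac12$ because $d\le2D$.

The suboptimality of a policy $\pi$ is
$$\frac{2p\Delta}{D}\sum_{i=1}^D\mathbb P^\pi(a_i\ne\theta_i\mid\text{marked}).$$
By (6), each summand has expectation at least $\frac14$ for uniform $\theta$. ∎

### A.2 Proof of Theorem 1

Call a selection an *upset* if it picks a bad rollout while a good one remains.

**Lemma 5.** *Suppose that the rollouts are independently bad, each with probability at most $p\le\frac12$, and good otherwise. Suppose $e^{s(\tau)-s(\tau')}\le\chi$ whenever $\tau$ is bad and $\tau'$ is good. Then a round has at most $4k^2p\chi$ upsets in expectation.*

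*Proof.* Let $N_g$ and $N_b$ count the good and bad rollouts. If a good rollout remains at one of the $k$ selections, then at least $\max(1,N_g-k+1)\ge N_g/k$ remain. That selection is therefore an upset with conditional probability at most $\chi kN_b/N_g\le2\chi kN_b/(N_g+1)$. Summing over which slot is bad gives
$$\mathbb E\frac{N_b}{N_g+1}\le mp\;\mathbb E\frac1{1+\mathrm{Bin}(m-1,1-p)}\le\frac{mp}{m(1-p)}\le2p.$$
Now sum over the $k$ selections. ∎

**Part (a).** Use the two-track family, with the bad rollouts marked and
$$y=\max\{(d^2/T)^{1/r},\ \kappa^{-1/(r-1)}\}\le1,\qquad p=\frac y{2k},\qquad\Delta=\frac d{20\sqrt{kTy^r}}\le\frac1{20}.$$
Good scores exceed bad scores by at least $2L-3\Delta$, so Lemma 5 applies with $\chi=5/\kappa$.

A bad selection that is not an upset requires $N_g\le k-1$, that is, $N_b\ge r$. This has probability at most $\binom mrp^r\le(kp)^r$, since $\binom{r+k-1}r\le k^r$. Using $y/\kappa\le y^r$, the expected number of marked rollouts reported is at most
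$$k(kp)^r+20k^2p/\kappa\le11ky^r=:\mu.$$
Then $\Delta^2\mu T=11d^2/400\le d^2/32$. Applying Lemma 1 to each slot of each round, some $\theta$ has
$$\mathbb ER_T\ge\frac{p\Delta T}2=\frac{d\sqrt T\,y^{1-r/2}}{80k^{3/2}}=\frac{\Psi_r}{80k^{3/2}}.$$

**Part (b).** Put $\alpha^2=1/(2L)$ and $\bar\alpha^2=1-\alpha^2$. Consider three outcomes, low, middle and high. Their features are $L(-\bar\alpha,0)$, $L(\bar\alpha,0)$ and $L(\bar\alpha,\alpha)$, padded with zeros. For $0\le y\le L-\frac12$, the parameter $(y/(L\bar\alpha),\alpha)$ has norm at most one and gives scores $-y$, $y$ and $y+\frac12$.

There is a single decision. A safe action gives the middle outcome. A risky action gives the low outcome with probability $p=1/(4L-2)\le\frac12$ and the high outcome otherwise. The advantage of the risky action is $2p(y_0-y)$, where $y_0=L-\frac34$. Take
$$y=y_0\pm\Delta,\qquad\Delta=\frac1{24k}\min\{1,\sqrt{\kappa/T}\}.$$
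The two instances have different optimal actions, each with gap $2p\Delta$.

Call the low outcome bad and the others good. Up to a common shift of all scores, the instances differ only in the bad score, by $4\Delta\le1$. A selection among bad rollouts alone has the same law in both. Apply (5) and Lemma 5, with $\chi=8/\kappa\ge e^{-2y}$. The divergence between the histories is at most
$$16\Delta^2\cdot32k^2pT/\kappa\le\tfrac12.$$
By (6), one instance has expected regret at least $p\Delta T/2$. The claim follows from $p\ge1/(4L)$. ∎

### A.3 Proof of Proposition 1

Play independent uniform signs in both slots for $n=\lceil18D^2\log T/(p\Delta)^2\rceil$ rounds, or until time runs out. For each coordinate $i$, record
$$Y=\mathbb 1\{\text{both rollouts bad}\}\,(a_i^1-a_i^2)\big(\mathbb 1\{o=1\}-\tfrac12\big)\in[-1,1].$$
Afterwards play the sign of the sum of these values in coordinate $i$.

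We have $\mathbb EY^2=p^2/2$. Let $z$ be the contribution of the other coordinates to the score difference. Since $\sigma'\ge\frac16$ on $[-1,1]$,
$$\mathbb E[\theta_iY]=\frac{p^2}2\,\mathbb E\big[\sigma(z+2\Delta/D)-\sigma(z-2\Delta/D)\big]\ge p^2u,\qquad u:=\frac\Delta{3D}.$$
Hence $\mathbb Ee^{-u\theta_iY}\le1-p^2u^2/2$. After $n$ rounds, each sign is wrong with probability at most $e^{-np^2u^2/2}\le1/T$. The expected regret is at most
$$p\Delta\min(n,T)+2p\Delta\le\sqrt{18D^2T\log T}+3p\Delta\le5d\sqrt{T\log T}.\qquad∎$$

## B Appendix for Section 4

### B.1 Proof of Lemma 2

Each update adds a positive semidefinite matrix of trace at most $5L^2$, so $\mathbf V_+\preceq2\mathbf V$. Concavity of $\log\det$ gives
$$\sum\operatorname{tr}\big(\mathbf V_+^{-1}(\mathbf g\mathbf g^\top+\mathbf F)\big)\le\log\frac{\det\mathbf V_{\rm final}}{\det(5L^2\mathbf I)}\le d\log(1+T/d)\le d\log T.\tag{7}$$
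Part (b) follows from (7), the definition of $\omega$, and
$$\min(q_1,q_2)\,\|\phi_1-\phi_2\|_{\mathbf V^{-1}}^2\le2\operatorname{tr}(\mathbf V^{-1}\mathbf F)\le4\operatorname{tr}(\mathbf V_+^{-1}\mathbf F).$$

For part (a), fix an update and condition on the past and on the rollouts. Let $\mathbf v=\mathbf w-\mathbf w^*$, let $q^*$ be the true law of $o$, and put $u_i=\log(q_i/q_i^*)$. Then
$$u_i=\langle\phi_i,\mathbf v\rangle-\log\sum_jq_j^*e^{\langle\phi_j,\mathbf v\rangle},$$
so $|u_i|\le4L$. Since $1-e^{-z}\ge z/(1+z)$ for $z\ge0$,
$$J:=\sum_i(q_i-q_i^*)u_i=\sum_i\max(q_i,q_i^*)(1-e^{-|u_i|})|u_i|\ge\frac1{5L}\sum_i\max(q_i,q_i^*)\,u_i^2.$$
Let $Z=\langle\mathbf g,\mathbf v\rangle=\sum_iq_iu_i-u_o$ and $Q=\mathbf v^\top\mathbf F\mathbf v=\mathrm{Var}_q(u)$. Then
$$\mathbb EZ=J,\qquad\mathbb EZ^2\le20LJ,\qquad|Z|\le4L,\qquad Q\le\min\{5LJ,\ 4L^2\}.$$

The projection in (1) does not increase the $\mathbf V_+$-distance to $\mathbf w^*$. Expanding the square gives
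$$\|\mathbf w_+-\mathbf w^*\|_{\mathbf V_+}^2\le\|\mathbf v\|_{\mathbf V}^2+X+625L^2\|\mathbf g\|_{\mathbf V_+^{-1}}^2,\qquad X:=Z^2+Q-50LZ.\tag{8}$$
We have $\mathbb EX\le-25LJ$ and $|X|\le54L|Z|+Q\le220L^2$. Also
$$\mathbb EX^2\le2(54L)^2\,\mathbb EZ^2+2Q^2\le120000L^3J.$$
With $a=1/(5000L^2)$, it follows that $\mathbb Ee^{aX}\le1+a\mathbb EX+a^2\mathbb EX^2\le1$.

By Ville's maximal inequality, with probability at least $1-1/T$ all partial sums of the $X$'s are at most $5000L^2\log T$. On that event, summing (8) and using (7) gives, at all times,
$$\|\mathbf w-\mathbf w^*\|_{\mathbf V}^2\le5L^2+5000L^2\log T+625L^2d\log T\le(80L)^2d\log T.$$
Cauchy–Schwarz and the trivial bound $|\xi(\tau)-\xi(\tau')|\le4L$ prove (a). ∎

### B.2 Proof of Lemma 3

We show that each Step 1 round satisfies, conditionally on the past and under (2),
$$\mathbb E\big[\min(q_1,q_2)\,\omega(\tau^1,\tau^2)^2\big]\ge\frac{\lambda^{r-2}\varepsilon^2}{80r}.\tag{9}$$
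Summing (9) over these rounds and applying Lemma 2(b) then proves the lemma. Let $f(\tau,\tau')\in[0,1]$ be the integrand of the failed test.

*Heavy window.* Here $\eta\le\varepsilon/8\le p_j/8$, so every active policy has true mass at most $\frac98p_j$ on $I_j$. Replace the two marginals in (3) by their true versions, one at a time. The expectation changes by at most $\eta p_j+\frac98\eta p_j\le\varepsilon p_j/2$. Thus $\mathbb Ef\ge\varepsilon p_j/2$, and Cauchy–Schwarz gives
$$\mathbb Ef^2\ge\frac{(\varepsilon p_j/2)^2}{(9p_j/8)^2}\ge\frac{\varepsilon^2}8.$$
Independently, slots $3,\dots,r$ all land in $I_j$ with probability at least
$$(p_j-\eta)^{r-2}\ge p_j^{r-2}\Big(1-\frac1{4r}\Big)^{r-2}\ge\frac34\lambda^{r-2}.$$
When the first $r$ rollouts lie in $I_j$, every $q_i$ is at least $e^{-2}/r$. Multiplying these three bounds gives (9).

*Light window.* Failure of (4) forces $\varepsilon<p_j\le\lambda$, so $\lambda=\kappa^{-1/(r-1)}$. We have $\mathbb Ef\ge\varepsilon-2\eta\ge\varepsilon/2$ and $\mathbb P^\pi(I_j)\le2\lambda$. Cauchy–Schwarz gives $\mathbb Ef^2\ge\varepsilon^2/(8\lambda)$. Since $q_i\ge1/(r\kappa)=\lambda^{r-1}/r$ always holds, (9) follows. ∎

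### B.3 Proof of Lemma 4

Consider a phase that satisfies (2), at the end of Step 1. The passed tests give, for all $\pi\in\Pi_\ell$,
$$\widehat{\mathbb E}_\pi[\mathbb 1_{I_j}\bar\omega_j]\le\varepsilon\quad(j\text{ heavy}),\qquad\widehat{\mathbb E}_\pi[\mathbb 1_{I_j}\bar\omega_b]\le\varepsilon/p_b\le4L\varepsilon\quad(j\text{ light}).\tag{10}$$
For heavy $j$, Markov's inequality gives $\widehat{\mathbb P}^{\pi_j}(I_j\setminus G_j)\le p_j/2$. Hence $\mathbb P^{\pi_j}(G_j)\ge p_j/2-\eta\ge p_j/4$.

*Sampling error.* Fix a heavy $j\ne b$. Then $b$ is heavy too. Condition on the past at the start of this calibration. Its rounds are i.i.d., $Y_i\in[0,e]$, and
$$\mathbb EY_i\ge\frac{p_jp_b}{16}\cdot\frac1{er\kappa}\ge\frac{p_j^2}{16er\kappa}.$$
Apply the multiplicative Chernoff bound with relative error $\varepsilon/(2p_j)\le\frac12$. For each $i$, the failure probability is at most
$$2\exp\Big(-\frac{n\varepsilon^2}{192e^2r\kappa}\Big)\le2T^{-2}.$$
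At most $T$ calibrations are started. So, with probability at least $1-4/T$, all completed calibrations under (2) satisfy
$$\big|\log(\bar Y_1/\bar Y_2)-\log(\mathbb EY_1/\mathbb EY_2)\big|\le2\varepsilon/p_j.$$
We now work on this event and on the event of Lemma 2(a).

*Bias.* Put $c_j=\mathbb E_{\nu_j}\xi$ whenever $p_j>0$. Lemma 2(a) gives
$$|\xi(\tau)-c_j|\le4L\,\bar\omega_j(\tau).\tag{11}$$
Given rollouts with $\tau^1\in G_j$ and $\tau^2\in G_b$, the ratio of the conditional means of $Y_1$ and $Y_2$ is exactly
$$\exp\big(\xi(\tau^1)-\xi(\tau^2)+j-b\big).$$
By (11) and the definition of $G_j$ and $G_b$, the exponent is within $16L\varepsilon/p_j$ of $c_j-c_b+j-b$. For all other rollouts both conditional means vanish. The same bounds therefore hold for $\log(\mathbb EY_1/\mathbb EY_2)$, and
$$|\hat c_j-(c_j-c_b)|\le18L\varepsilon/p_j.\tag{12}$$
This also holds trivially for $j=b$.

*Policy values.* By (10)–(12), the quantity $\widehat{\mathbb E}_\pi[\mathbb 1_{I_j}|\xi-\hat c_j-c_b|]$ is at most $22L\varepsilon$ for heavy $j$ and at most $16L^2\varepsilon$ for light $j$. Summing over at most $4L$ windows gives
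$$|\widehat{\mathbb E}_\pi s-\tilde s(\pi)-c_b|\le88L^3\varepsilon.$$
Finally, (2) gives $|\widehat{\mathbb E}_\pi s-s(\pi)|\le2L\eta$. Take $c=c_b$. ∎

### B.4 Proof of Theorem 2

The complement of the event in Lemma 4 contributes $O(L)$ to the expected regret. On the event, induction shows that $\pi^*$ is never eliminated and that survivors of a phase have suboptimality at most $360L^3\varepsilon$. Policies played during a phase thus have suboptimality at most $720L^3\varepsilon$. For the first phase this follows from the bound $2L$.

By Lemma 3 and the definition of Step 2, the expected length of a phase is at most
$$K(\varepsilon):=\frac{CrL\log^2T}{\varepsilon^2}\Big(\frac{d^2}{\max\{\varepsilon,\kappa^{-1/(r-1)}\}^{r-2}}+\kappa\Big).$$
Let $\bar\varepsilon=(\Psi_r+\sqrt{\kappa T})/T$. Then $\kappa/\bar\varepsilon^2\le T$. By the definition of $\Psi_r$, at least one of
$$d^2/\bar\varepsilon^{\,r}\le T,\qquad d^2\kappa^{(r-2)/(r-1)}/\bar\varepsilon^2\le T$$
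holds. Hence $K(\bar\varepsilon)\le CrLT\log^2T$.

Phases with $\varepsilon<\bar\varepsilon$ and rounds after the last phase cost at most $720L^3\bar\varepsilon T$ in total. The function $\varepsilon^2K(\varepsilon)$ is nonincreasing, so the other phases cost at most
$$720L^3\sum_{\varepsilon=2^{-\ell}\ge\bar\varepsilon}\varepsilon K(\varepsilon)\le1440L^3\,\bar\varepsilon K(\bar\varepsilon)$$
in expectation. Adding these bounds proves the theorem. ∎

## C Appendix for Section 5

### C.1 Proof of Theorem 3

Apply Hoeffding's inequality to each subset of $\mathcal S$, each pair $(x,a)$ and each count up to $HT$. Except with probability $|\mathcal S||\mathcal A|HT\,2^{|\mathcal S|}e^{-2\iota}\le1/T$, at all times
$$\mathrm{TV}\big(\widehat{\mathbb P}(\cdot|x,a),\mathbb P(\cdot|x,a)\big)\le\zeta(x,a)\quad\text{for all }x,a.\tag{13}$$
Suppose (13) holds at a given time. Couple the two models until their first disagreement. For every history-dependent $\pi$, this gives
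$$\mathrm{TV}(\mathbb P^\pi,\widehat{\mathbb P}^\pi)\le\min\{\mathbb E_\pi\zeta(\tau),\ \widehat{\mathbb E}_\pi\zeta(\tau)\}.$$
In particular, (2) holds when Step 0 ends.

Since $0\le\zeta(\tau)\le H-1$, a policy played in Step 0 under (13) satisfies
$$\eta<\widehat{\mathbb E}_\pi\zeta(\tau)\le\mathbb E_\pi\zeta(\tau)+(H-1)\,\mathrm{TV}(\mathbb P^\pi,\widehat{\mathbb P}^\pi)\le H\,\mathbb E_\pi\zeta(\tau).$$
By Cauchy–Schwarz, $\mathbb E_\pi\sum_{h<H}\zeta(x_h,a_h)^2\ge\eta^2/H^3$.

At the $i$-th counted visit to a pair, its count at the start of that round satisfies $N\ge i-H$. Since $\iota\ge H$, its squared bonus is at most $2\iota/(N+\iota)\le2\iota/i$. The sum of squared bonuses over all counted visits is therefore at most $2\iota|\mathcal S||\mathcal A|(1+\log(HT))$. So the expected number of Step 0 rounds played under (13) in a phase is at most
$$Cr^2M^2\log^2(|\mathcal S||\mathcal A|HT)/\varepsilon^2.$$

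Add this to $K(\varepsilon)$ and repeat B.4 with $\bar\varepsilon=(\Psi_r+\sqrt{\kappa T}+M\sqrt T)/T$. Failure of (13) contributes at most $2L$. ∎

## D Appendix for Section 6

### D.1 Proof of Theorem 4(a)

Put $L=\lceil\log T/(1-\gamma)\rceil$, so that $\gamma^L\le1/T$ and $(1-\gamma)^{-1}\le L$. Call a trajectory *short* if its length is at most $L$. Short trajectories satisfy $\|\phi\|\le L$.

Let $\Pi_1$ be the finite set of deterministic policies that play one fixed action after step $L$. Its best member is within $2\gamma^L/(1-\gamma)\le2L/T$ of optimal. Run Algorithm 1 with these changes:

- Windows contain only short trajectories, and an update is made only if the first $r$ rollouts are short.
- Set $\lambda=\varepsilon$, and omit the light tests and Step 2.
- In Step 3 use $\tilde s(\pi)=\mathbb E_\pi\hat s(\tau)$.

Lemma 2 still holds, because its proof conditions on the rollouts. The heavy case of Lemma 3 also holds, because it uses only rounds whose first $r$ rollouts lie in one window. A phase therefore has expected length at most $K(\varepsilon)=Crd^2\varepsilon^{-r}\log^2T$.

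It remains to establish the conclusion of Lemma 4 on the event of Lemma 2(a). At the end of Step 1, put $c_j=\mathbb E_{\nu_j}\xi$ for heavy $j$ and $c_j=0$ for light $j$. Define
$$f(\tau)=\sum_j\mathbb 1\{\tau\in I_j\}\,|\xi(\tau)-c_j|.$$
Fix an active $\pi$. A heavy window contributes at most $4L\varepsilon$ to $\mathbb E_\pi f$, by (3) and (11). A light window has mass at most $\varepsilon$ and contributes at most $2L\varepsilon$. Hence $\mathbb E_\pi f\le16L^2\varepsilon$.

Generate an infinite rollout of $\pi$, independently of the stopping time. For $1\le h<L$, the values $\hat s(\tau_h)$ and $\hat s(\tau_{h+1})$ differ by at most one. Both prefixes thus lie in the window indexed by the ceiling of the smaller value. Also $\tau_1\in I_0$. It follows that
$$|\xi(\tau_{h+1})-\xi(\tau_h)|\le f(\tau_h)+f(\tau_{h+1}),\qquad|\xi(\tau_1)-c_0|\le f(\tau_1).$$
Later increments of $\xi$ are at most $2$ in absolute value. Now use the identities
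$$\mathbb E_\pi\xi=\mathbb E\xi(\tau_1)+\sum_{h\ge1}\gamma^h\,\mathbb E[\xi(\tau_{h+1})-\xi(\tau_h)],\qquad\mathbb E_\pi f=(1-\gamma)\sum_{h\le L}\gamma^{h-1}\,\mathbb Ef(\tau_h).$$
Since $\varepsilon\ge1/(2T)$, they give
$$|s(\pi)-\tilde s(\pi)-c_0|\le\frac2{1-\gamma}\big(\mathbb E_\pi f+\gamma^L\big)\le90L^3\varepsilon.$$

The summation in B.4, with $\bar\varepsilon=(d^2/T)^{1/r}$, now yields expected regret at most $CrL^3\bar\varepsilon T\log^2T$. Restricting to $\Pi_1$ adds at most $2L$. ∎

### D.2 Proof of Theorem 4(b)

Let $y=(d^2/T)^{1/r}\le1$. Let $n\ge0$ be the largest integer with $p:=\gamma^n\ge y/k$. Since $\gamma^r\ge\frac34$, we have $(kp)^r\le\frac43d^2/T$.

The MDP moves deterministically through $x_1,\dots,x_{n+1}$ and then to an absorbing state with zero features. The action set is $\{\pm1\}^D$, where $D=d-1$. With $\Delta=1/(12\sqrt r)$, set
$$\phi(x_h,\mathbf a)=(-1,\mathbf 0)\quad(h\le n),\qquad\phi(x_{n+1},\mathbf a)=\big(0,\mathbf a/\sqrt D\big),\qquad\mathbf w_\theta=\big(\tfrac12,\Delta\theta/\sqrt D\big).$$
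Assumption 2 holds. Mark a rollout if its length $N$ exceeds $n$, which has probability $p$. Its score is
$$-\tfrac12\min(N,n)+\mathbb 1\{N>n\}\,\tfrac\Delta D\langle\mathbf a,\theta\rangle.$$
This has the form required by Lemma 1, whose proof does not use a fixed horizon.

A reported rollout must outrank at least $r-1$ others in the Gumbel representation. Condition on one slot being marked, and fix a set $U$ of $r-1$ other slots. We claim that the marked rollout outranks all of $U$ with probability at most $3p^{r-1}$. This is trivial for $n=0$, so assume $n\ge1$.

Put $z=\gamma^{r-1}$. Since $\log(1/\gamma)\le1/(4r-1)$, we have $z\ge e^{-1/4}$. The shortest length in $U$ is at least $n$ with probability $z^{n-1}$. For $1\le j<n$, it equals $n-j$ with probability $(1-z)z^{n-j-1}$. In that case the marked rollout outranks a given shortest one with probability at most $e^{\Delta-j/2}\le e^{1/2}z^{2j}$. The total probability is at most
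$$z^{n-1}+e^{1/2}(1-z)\sum_{j\ge1}z^{n+j-1}\le(e^{1/4}+e^{1/2})\,z^n\le3p^{r-1},$$
as claimed.

A union bound over the marked slot and the set $U$ shows that the expected number of marked rollouts reported is at most
$$3m\binom{m-1}{r-1}p^r=3r\binom mrp^r\le3r(kp)^r\le\frac{4rd^2}T=:\mu.$$
Thus $\Delta^2\mu T=d^2/36$. By Lemma 1, some $\theta$ has
$$\mathbb ER_T\ge\frac{p\Delta T}2\ge\frac{d^{2/r}T^{1-1/r}}{24k\sqrt r}.\qquad∎$$
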